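# Optimal Data Exchange for Distributed Support Vector Machines in Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lu, Roychowdhury, and Vandenberghe proved that exchanging support vectors over a strongly connected network yields the globally optimal support vector machine in finitely many steps. We determine, up to a constant factor, how many training vectors have to be exchanged. Suppose that the $N$ training vectors have at most $k$ support vectors, that no subset has more than $s$, and that $N\ge ks$. If the vectors are placed at random on $L\le N/(ks)$ sites, the answer is $\Theta(ks\log L)$, which does not depend on $N$. If they are placed arbitrarily, it is $\Theta(ks\log(2N/ks))$. One algorithm attains both bounds on every strongly connected network. It always returns the exact classifier, in $O(k\log L)$ and $O(k\log(2N/ks))$ iterations respectively, and it does not need a positive definite Gram matrix. The lower bounds hold for all randomized protocols that access the data through the kernel, even if every message other than a training vector is free.

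**Index Terms**—Communication complexity, convergence, distributed data mining, random sampling, strongly connected networks (SCNs), support vector machine (SVM).

## I. INTRODUCTION

When training data belong to different sites, moving a record is often the most expensive or most sensitive step of learning. For a kernel support vector machine (SVM), some records have to move, since a kernel value is computed where both of its arguments are present. The final classifier, however, involves only the support vectors (SVs). It is natural to ask how much more than the SVs must be exchanged in order to find them.

Graf *et al.* merged SVs along a tree in the cascade SVM [2]. Lu *et al.* extended this idea to every strongly connected network (SCN) in their distributed parallel SVM (DPSVM) [1]. Their main theorem states that, for positive definite Gram matrices, DPSVM reaches the global optimum in finitely many steps. It gives no rate and no bound on the exchanged data. Constraints consensus [3], [4] extends finite convergence to more general programs and networks. Distributed Frank–Wolfe methods have explicit communication bounds, but for approximate solutions [5].

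The best bounds known to us for exact training come from Clarkson's reweighting method [6], which was applied to SVMs in [7] and parallelized in [8]. Let $k$ be the number of global SVs and $s$ the largest number of SVs of any subset. The method takes $O(k\log N)$ iterations, each with a new sample of $O(ks)$ vectors, so it moves $O(k^2s\log N)$ vectors. Its distributed version by Assadi *et al.* [9] is likewise cubic in the dimension. So is the protocol of Kane *et al.* [10], which tests linear separability in $\mathbf R^d$ with $\tilde O(d^3\log N)$ examples. Bit bounds quadratic in $d$ are known when the points come from a known finite subset of $\mathbf R^d$ [11], [12]. Those methods work with coordinates and not with a kernel.

Random placement, which is used in the experiments of [1], has also been studied. Vempala *et al.* exploited it for linear programs of constant dimension [12]. Hinnenthal *et al.* obtained $O(s\log L)$ rounds in a gossip network of $L$ nodes when $N$ is polynomial in $L$ [13]. The single-sample method analyzed in [14], [15], run with one site's data as the sample, moves $O(s^2L)$ vectors.

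In this paper, we settle the order of the exchange cost for both placements. Put

$$\Lambda=\begin{cases}N/(ks), & \text{arbitrary placement}\\ \min\{L,\ N/(ks)\}, & \text{random placement.}\end{cases}\tag{1}$$

We change the exchange rule of DPSVM so that it always reaches the global optimum within $k\lceil\log_2\Lambda\rceil+1$ iterations and exchanges at most $7ks\log_2(2\Lambda)$ vectors on average. We then prove that every kernel protocol needs $\Omega(ks\log(2\Lambda))$ vectors. We also show that the original rule can exchange all $N$ vectors when $k=s=2$.

The algorithm combines Clarkson's doubling with random thresholds that are drawn only once, a device from online rounding [17]. Treating a whole run as one sampling problem is an idea of Gärtner and Welzl [14] (see also [15]), and our counting arguments follow Clarkson and Shor [16]. Lower bounds for learning from kernel evaluations were studied in [18]. Ours ends with a prefix-guessing game like that of [19]. Most of the work lies in embedding many such games in one Gram matrix while keeping the number of SVs small for every subset.

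Section II describes the problem and the algorithm. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes.

## II. DISTRIBUTED SUPPORT VECTOR MACHINE

### A. Problem

There are $L\ge2$ sites, forming a directed network in which every site can reach every other within $D$ edges. The training vectors $x_i$, with labels $y_i=\pm1$, are indexed by a set $S$. Each vector starts at one *home* site. Under *arbitrary placement* an adversary chooses the homes. Under *random placement* the homes are independent and uniform, while the training set itself remains arbitrary.

*Definition 1:* In a *kernel protocol*, a site sees the indices and labels of the vectors it holds, and may evaluate the kernel on any two of them. It has no other access to their contents. Sites may pass copies of vectors along edges. They may also share randomness, compute without limit, and send any other messages. The *cost* $M$ is the number of distinct vectors of which a copy ever leaves home.

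DPSVM and the cascade SVM are kernel protocols.

### B. Support Vector Machine

As in [1], the bias is absorbed into the feature map $\phi$. Let $a_i=y_i\phi(x_i)$ and fix $\gamma>0$. For $T\subseteq S$, let $w(T)$ be the unique minimizer of

$$f_T(w)=\tfrac12\|w\|^2+\gamma\sum_{i\in T}\max\{0,\,1-\langle w,a_i\rangle\}.$$

Then $w(T)=\sum_{i\in T}\alpha_ia_i$ for any solution $\alpha$ of the dual problem

$$\text{maximize }\ \mathbf 1^{\top}\alpha-\tfrac12\alpha^{\top}Q\alpha\quad\text{subject to }\ 0\le\alpha\le\gamma\mathbf 1,\ \ \alpha_i=0\ (i\notin T),\tag{2}$$

where $Q_{ij}=\langle a_i,a_j\rangle$. The matrix $Q$ may be singular. We say that $i$ *violates* $w$ if $\langle w,a_i\rangle<1$.

*Definition 2:* A set $B\subseteq T$ *supports* $T$ if no member of $T\setminus B$ violates $w(B)$. A *basis* of $T$ is an inclusion-minimal supporting set. The class $\mathcal T(N,k,s)$ consists of the training sets of at most $N$ vectors for which $S$ has a basis of size at most $k$ and every basis of every subset has size at most $s$.

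We will repeatedly use the implication

$$B\text{ supports }T\ \Longrightarrow\ w(T)=w(B).\tag{3}$$

It holds because $f_T\ge f_B$ everywhere, with equality at $w(B)$. By (3), a basis can be found by deleting vectors one at a time. If $Q$ is positive definite, (2) has a unique solution, and the only basis of $T$ is its SV set $\{i:\alpha_i>0\}$.

### C. Exchanging SVs Only

In each iteration of DPSVM, every site solves (2) on all the vectors it has accumulated and sends its SVs to its out-neighbors. The run ends when no local optimal value changes. The following proposition is not needed later, but it shows what this rule can and cannot do.

*Proposition 1:*

(a) Under arbitrary placement, DPSVM can need $N-1$ iterations and exchange all $N$ vectors, even if $L=k=s=2$.

(b) Under random placement, its expected number of iterations is at most $L^{s+1}$.

*Proof:* (a) Take $\gamma\ge1$, $\delta=1/(2N)$, and $a_j=((-1)^jj,\ 1+\delta^j)\in\mathbf R^2$ for $j=1,\dots,N$. No vector violates $(0,1)$. Hence the hard-margin multipliers of any subset sum to at most $1$ and solve (2). By Carathéodory's theorem for cones, bases have at most two members.

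Put the odd indices at one site and the even indices at the other. The first SV sets are $\{1\}$ and $\{2\}$. Consider the line through $a_j$ and $a_{j+1}$, whose slope has absolute value $\delta^j(1-\delta)/(2j+1)$. Its point nearest the origin lies strictly between $a_j$ and $a_{j+1}$. Its height is at most $1+\delta^j$ at the abscissas of $a_1,\dots,a_{j-1}$, and less than $1$ at those of $a_{j+3},a_{j+5},\dots$. All these points therefore lie strictly above it.

It follows that a site whose largest index of the other parity is $j<N$ has SV set $\{j,j+1\}$. The largest index sent thus grows by exactly one per iteration.

(b) Let $V(T)$ be the set of violators of $w(T)$ outside $T$, and call $(w(T),V(T))$ the *type* of $T$. The type determines the optimal value. For each type $(w,V)$, fix a basis $B$ of one set of that type.

Let $S_l$ be the initial data of site $l$. If $B\subseteq S_l$ and $V\cap S_l=\emptyset$, then $S_l$ has type $(w,V)$ by (3). These events are disjoint for different types, so

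$$\sum_{(w,V)}L^{-s}(1-1/L)^{|V|}\le1.$$

Every $T\supseteq S_l$ has $V(T)\cap S_l=\emptyset$. Hence site $l$ sees at most $L^s$ optimal values on average. These values never decrease, and every iteration other than the first and the last raises one of them. The expected number of iterations is at most $2+L(L^s-1)\le L^{s+1}$. ∎

### D. Algorithm

In *threshold DPSVM*, each vector counts the classifiers it has violated and is released when the count reaches a private threshold. One site, the *hub*, trains on the pool of released vectors.

The algorithm has a rate $\pi\in(0,1]$. Let $r=\lceil\log_2(1/\pi)\rceil$. The thresholds $\theta_i\in\{0,\dots,r\}$ are independent, with

$$\Pr(\theta_i\le j)=\pi_j:=\min\{1,2^j\pi\},\qquad j\ge0.\tag{4}$$

*Initialization:* Set every counter $n_i$ to $0$, and draw the thresholds in one of two modes.

- *Mode A (any placement):* Each home site draws its thresholds from (4).
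- *Mode R (random placement):* Take $\pi=1/L$. The hub's vectors get threshold $0$. The other vectors draw from (4) conditioned on $\theta_i\ge1$. Since the homes are independent and uniform, the thresholds are again independent with law (4).

*Iteration* $t=0,1,\dots$:

1. Each site releases its unreleased vectors with $n_i\ge\theta_i$. Sites other than the hub flood them through the network. Let $R_t$ be the set of all vectors released so far.
2. The hub computes a basis $B_t$ of $R_t$. It floods the members of $B_t$ that have not been flooded before, together with the indices and dual coefficients of $B_t$. Every site now has $w_t=w(R_t)$.
3. Each site adds one to $n_i$ for each of its own vectors that violates $w_t$. If one of these is unreleased, it floods a flag.
4. If no flag is raised, stop.

A flood takes at most $D$ steps, and a vector crosses each edge at most once during the entire run. In Mode R, the initial pool is already at the hub and costs nothing.

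## III. PROOF OF CONVERGENCE

Fix a training set in $\mathcal T(N,k,s)$ and a basis $B^*$ of $S$ with $|B^*|\le k$. We first bound the iterations and then the pool.

*Lemma 1—Progress:* If some member of $S\setminus R$ violates $w(R)$, then some member of $B^*\setminus R$ does.

*Proof:* Otherwise both $R$ and $B^*$ support $R\cup B^*$, so $w(R)=w(B^*)$ by (3). All violators of $w(B^*)$ lie in $B^*$, and hence in $R$. This is a contradiction. ∎

*Corollary 1:* For every choice of thresholds, the algorithm stops at some $t\le kr$ with $w_t=w(S)$.

*Proof:* By Lemma 1, each iteration that does not stop raises the counter of an unreleased member of $B^*$. An unreleased vector has $n_i<\theta_i\le r$, so this happens at most $kr$ times. At the stop, $R_t$ supports $S$, and (3) applies. ∎

Let $R$ be the final pool, and put

$$C=\bigcup_tB_t,\qquad W=\{i\in R\setminus C:\theta_i\ge1\},\qquad U=s(kr+1).$$

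Then $|C|\le U$. The set $W$ consists of the vectors that were released after the start and never entered a basis.

*Lemma 2—Few Unused Releases:* $\mathbf E\,(3/2)^{|W|}\le2^U$.

*Proof:* Let $n_i(t)$ be the number of $t'<t$ such that $i$ violates $w_{t'}$. The run obeys

$$R_t=\{i:n_i(t)\ge\theta_i\},\qquad w_t=w(R_t).\tag{5}$$

We continue (5) up to $t=kr$. The pool does not change after the stop, and we keep the last basis.

Let $Z$ be a uniformly random subset of $S$, independent of everything else. Run (5) a second time with the thresholds in $Z$ replaced by $\infty$, obtaining $R'_t$ and $w'_t$. Let $v_i$ be the number of $t\in\{0,\dots,kr\}$ such that $i$ violates $w'_t$. The numbers $v_i$ depend only on $Z$ and the thresholds outside $Z$.

Suppose that $Z\cap C=\emptyset$. We claim that $w'_t=w_t$ for all $t$. If this holds before time $t$, then the two runs have the same counters at time $t$. Hence $B_t\subseteq R'_t=R_t\setminus Z$, and (3) gives $w'_t=w_t$.

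On the same event, every $i\in Z$ has $\theta_i\ge v_i$. Otherwise, at the time $t$ of its $(\theta_i+1)$th violation, $i$ would belong to $R_t$ and violate $w_t$, which forces $i\in B_t\subseteq C$. If moreover $i\in W$, then $1\le\theta_i\le n_i(kr)\le v_i$. We have shown that

$$\mathbf 1_{\{Z\cap C=\emptyset\}}\,2^{|Z\cap W|}\le\prod_{i\in Z}\left(\mathbf 1_{\{\theta_i\ge v_i\}}+\mathbf 1_{\{\theta_i=v_i\ge1\}}\right).\tag{6}$$

Condition on $Z$ and the thresholds outside $Z$. The factors on the right are then independent. A factor has mean $1$ if $v_i=0$, and otherwise has mean

$$1+\pi_{v_i}-2\pi_{v_i-1}\le1.$$

So the right side of (6) has expectation at most $1$.

Now condition on the first run instead. Since $C$ and $W$ are disjoint, the left side has mean $2^{-|C|}(3/2)^{|W|}$. The lemma follows from $|C|\le U$. ∎

*Theorem 1:* On every SCN and every training set in $\mathcal T(N,k,s)$, threshold DPSVM always stops within $kr+1$ iterations, with the globally optimal classifier at every site. Its cost satisfies $M\le M_0+M_1$, where

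$$\mathbf EM_1\le3U,\qquad \Pr(M_1\ge3U+3x)\le e^{-x}\quad(x\ge0).$$

Here $M_0=0$ in Mode R, and $M_0$ is binomial with mean at most $N\pi$ in Mode A. In particular, if $N\ge ks$, then under either placement the rate $\pi=1/\Lambda$ gives

$$\mathbf EM\le7ks\log_2(2\Lambda).\tag{7}$$

*Proof:* The first statement is Corollary 1. Let $M_0$ count the vectors of threshold $0$ whose home is not the hub. Every other vector that leaves home lies in $C\cup W$, so we may take $M_1=|C|+|W|$.

Since $(3/2)^2>2$, Lemma 2 and Jensen's inequality give $\mathbf E|W|\le2U$. Since also $(3/2)^3>e$, Markov's inequality gives $\Pr(|W|\ge2U+3x)\le e^{-x}$.

For (7), use Mode A if $\Lambda=N/(ks)$ and Mode R otherwise. Then $\mathbf EM\le ks+3s(kr+1)$, and both $r$ and $1$ are at most $\log_2(2\Lambda)$. ∎

Mode R needs no knowledge of $N$, $k$, or $s$. In Mode A, the choice $\pi=1/N$ avoids knowledge of $k$ and $s$ and gives expected cost $O(ks\log N)$.

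## IV. PROOF OF OPTIMALITY

We build hard training sets in three steps. A *tree* hides a binary word and has at most four SVs in any subset. A *stage* joins $m$ trees, one of which contains the two SVs of the stage. A *chain* joins $q$ stages so that, in any subset, at most one stage has more than two SVs.

We use the following terminology. For a positive definite matrix $G$, a vector $b$, and an index set $T$, there is a unique $\alpha\ge0$, zero outside $T$, such that

$$(G\alpha)_i\ge b_i\quad(i\in T),\qquad\text{with equality if }\alpha_i>0.$$

These are the optimality conditions for maximizing $b^{\top}\alpha-\frac12\alpha^{\top}G\alpha$. We call $\alpha$ the *solution of* $(G,b,T)$ and $\mathbf 1^{\top}\alpha$ its *mass*. An index $i\in T$ is *active* if $(G\alpha)_i=b_i$.

### A. Trees

Fix $h\ge0$. The indices of a tree are the pairs $(\sigma,u)$ with a sign $\sigma=\pm1$ and a word $u\in\{0,1\}^h$. Fix distinct numbers $\rho_u\in[1,2]$.

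Write $u\wedge v$ for the length of the longest common prefix of $u$ and $v$. The tree hides a word $p\in\{0,1\}^h$. We put $\ell(u)=u\wedge p$ and call the two indices $(\pm1,p)$ the *tips*.

For a large number $\lambda$, define

$$\delta_j=\lambda^{3\cdot4^{h-j}}\ \ (0\le j\le h),\qquad \mu_j=\lambda^{4^{h-j-1}}\ \ (0\le j<h),\qquad \mu_h=0.$$

Thus $\delta_{j+1}=\mu_j^3$ for $0\le j<h$, and $\delta_{j+1}=\mu_{j-1}^{3/4}$ for $1\le j<h$. Let $E_j=\delta_0+\dots+\delta_j$ and $E_{-1}=0$. The symmetric matrix $P$ of the tree has entries

$$\begin{aligned}P_{(\sigma,u),(\sigma,v)}&=\rho_u\rho_v\,E_{u\wedge v},\\ P_{(\sigma,u),(-\sigma,v)}&=\rho_u\rho_v\,(\mu_j-E_j),\qquad j=\min\{\ell(u),\ell(v)\}.\end{aligned}\tag{8}$$

*Lemma 3—One Tree:* Let $0<\eta<1$. For all sufficiently large $\lambda$ and every $p$:

(a) $P\succeq-\eta I$.

(b) The sum of the two tip columns of $P$ is zero at the tips and at least $\lambda$ elsewhere.

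(c) For every $T$, the solution of $(I+P,\mathbf 1,T)$ has at most four active indices.

*Proof:* All asymptotic notation refers to $\lambda\to\infty$. It is uniform in $p$ and $T$, which range over finite sets.

For a real vector $z$ and a word $\omega$ of length at most $h$, let $X_\omega$ be the sum of $\rho_uz_{(+1,u)}$ over all $u$ with prefix $\omega$. Define $Y_\omega$ in the same way for the sign $-1$. Let $p_j$ be the prefix of $p$ of length $j$. Expanding (8) gives

$$\begin{aligned}z^{\top}Pz={}&\sum_{j=0}^h\delta_j\Big[(X_{p_j}-Y_{p_j})^2+\sum_{|\omega|=j,\ \omega\ne p_j}(X_\omega^2+Y_\omega^2)\Big]\\&+2\sum_{j=0}^{h-1}\mu_j\big(X_{p_j}Y_{p_j}-X_{p_{j+1}}Y_{p_{j+1}}\big).\end{aligned}\tag{9}$$

(a) Let $\omega$ be $p_{j+1}$ with its last bit flipped. The last parenthesis in (9) equals $X_\omega Y_{p_j}+X_{p_{j+1}}Y_\omega$. Completing squares,

$$\delta_{j+1}(X_\omega^2+Y_\omega^2)+2\mu_j(X_\omega Y_{p_j}+X_{p_{j+1}}Y_\omega)\ge-\frac{\mu_j^2}{\delta_{j+1}}\big(Y_{p_j}^2+X_{p_{j+1}}^2\big).$$

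Here $\mu_j^2/\delta_{j+1}\le1/\lambda$, and the remaining terms of (9) are nonnegative. Hence $z^{\top}Pz\ge-O(1/\lambda)\|z\|^2$.

(b) By (8), the entry at $(\sigma,u)$ is $\rho_u\rho_p\mu_{\ell(u)}$.

(c) Assume $T\ne\emptyset$. Let $J$ be the largest $j\le h$ such that $T$ contains indices of both signs with $\ell\ge j$. Put $J=-1$ if $T$ contains only one sign. Let

$$T'=\{(\sigma,u)\in T:\ell(u)\ge J\},$$

and let $\alpha$ be the solution of $(I+P,\mathbf 1,T')$. We show that at most four indices of $T'$ are active and that $((I+P)\alpha)_i>1$ on $T\setminus T'$. Then $\alpha$ is also the solution for $T$, and (c) follows.

If $J=h$, then $T'$ consists of the tips. By (b), $\alpha$ equals $1$ on both, and both claims hold.

Now let $J<h$ and $\delta=\delta_{J+1}$. Form the sums $X_\omega,Y_\omega$ for $z=\alpha$. Write $X,Y$ for their values at the empty word, and put $A=X+Y>0$.

Since $\alpha\ge0$, every summand of (9) is nonnegative. By the choice of $J$, one of $X_{p_{J+1}}$ and $Y_{p_{J+1}}$ is zero. The bracket for $j=J+1$ is therefore the sum of the squares of at most four nonnegative numbers with total $A$. Thus

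$$\delta A^2/4\le\alpha^{\top}(I+P)\alpha=\mathbf 1^{\top}\alpha\le A,\qquad\text{so}\qquad\delta A\le4.\tag{10}$$

Two indices of $T'$ with equal signs have $u\wedge v\ge J$. Two with opposite signs have $\min\{\ell(u),\ell(v)\}=J$. For $(\sigma,u)\in T'$, let $\omega$ be the prefix of $u$ of length $J+1$, and let $A_{\sigma,\omega}\in[0,A]$ denote $X_\omega$ if $\sigma=+1$ and $Y_\omega$ otherwise. Then (8) gives

$$\rho_u^{-1}((I+P)\alpha)_{(\sigma,u)}=\sigma E_J(X-Y)+\delta A_{\sigma,\omega}+o(\delta A).\tag{11}$$

The error term collects the contributions of $I$, of $\mu_J$ (absent if $J=-1$), and of the $\delta_j$ with $j>J+1$.

Suppose that $(\sigma,u)$ and $(\sigma,v)$ are active and have the same prefix $\omega$. By (10) and (11), $1/\rho_u-1/\rho_v=o(1)$. For large $\lambda$ this forces $u=v$. At most four pairs $(\sigma,\omega)$ occur in $T'$, so at most four indices of $T'$ are active.

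If $J\le0$, then $T'=T$ and we are done. Let $J\ge1$. The left side of (11) is at least $1/2$, and both signs occur in $T'$. Hence, for large $\lambda$,

$$E_J|X-Y|+\tfrac12\le2\delta A\le8.$$

Since $\delta=o(E_J)$, we get $|X-Y|=o(A)$, and so $\min\{X,Y\}\ge A/3\ge1/(12\delta)$.

Take $(\sigma,u)\in T\setminus T'$ and let $j=\ell(u)<J$. Every word $v$ occurring in $T'$ has $u\wedge v=j$. Therefore

$$\rho_u^{-1}((I+P)\alpha)_{(\sigma,u)}\ge-E_j|X-Y|+\mu_j\min\{X,Y\}\ge-8+\frac{\mu_{J-1}}{12\,\delta_{J+1}}.$$

The right side tends to infinity, which completes the proof. ∎

### B. Stages

A stage consists of $m\ge1$ trees, and so has $n=2^{h+1}m$ indices. Its *secret* consists of the $m$ hidden words and the choice of one tree, the *key tree*. The tips of the key tree form the *key pair*.

Let $H$ be the symmetric matrix with ones in the two off-diagonal positions of the key pair and zeros elsewhere. Let $P^\oplus$ be the block diagonal matrix formed by the $m$ tree matrices. Define

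$$G=\mathbf 1\mathbf 1^{\top}+\zeta\big(I-(1+\eta)H+P^\oplus\big).\tag{12}$$

*Lemma 4—One Stage:* There are $\eta,\lambda,\zeta>0$ and $g\in(0,1)$, depending only on $h$ and $m$, such that $G$ is positive definite, its entries lie in $[1/2,3/2]$, and the solution of $(G,\mathbf 1,T)$ has the following properties.

(a) If $T$ contains the key pair, the solution is positive on that pair, no other index is active, and the mass is $1+g$.

(b) Otherwise, at most $4m$ indices are active, and the mass is less than $1$.

*Proof:* Let $\chi$ be the indicator vector of the key pair. The matrix $I-H$ is positive semidefinite with null space spanned by $\chi$. Hence $\mathbf 1\mathbf 1^{\top}+I-H$ is positive definite, and its spectrum does not depend on the secret.

Choose $\eta\in(0,1)$ so that its eigenvalues are at least $3\eta$. Choose $\lambda$ by Lemma 3. Then choose $\zeta\le1$ so small that the entries of $G$ lie in $[1/2,3/2]$ for every secret. We have

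$$G\succeq\zeta\big(\mathbf 1\mathbf 1^{\top}+I-H-\eta H+P^\oplus\big)\succeq\zeta\eta I.$$

(a) By Lemma 3(b), $G\chi$ equals $2-\zeta\eta$ on the key pair and is at least $2$ elsewhere. So the solution is $\chi/(2-\zeta\eta)$. Define $g$ by $1+g=2/(2-\zeta\eta)$.

(b) Assume $T\ne\emptyset$, and let the solution $\alpha$ have mass $A>0$. Now $H$ vanishes on $T\times T$, and $I+P^\oplus$ is positive definite. Thus $A=\alpha^{\top}G\alpha>A^2$, so $A<1$.

For $i\in T$ we have $(G\alpha)_i=A+\zeta((I+P^\oplus)\alpha)_i$. Hence $\zeta\alpha/(1-A)$ is the solution of $(I+P^\oplus,\mathbf 1,T)$, with the same active indices. That problem splits over the trees, and Lemma 3(c) applies to each. ∎

### C. Chains

*Proposition 2:* Fix $\gamma>0$, $h\ge0$, and $m,q\ge1$. For each choice of the secrets of $q$ stages there is a training set of $2^{h+1}mq$ vectors, labeled by their signs, with a positive definite Gram matrix and the following properties.

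(a) Its SVs are exactly the $q$ key pairs.

(b) Every subset has at most $2(q-1)+4m$ SVs.

(c) A kernel value depends on the secrets only if its two vectors lie in the same tree and have opposite signs.

(d) The entire kernel row of a vector $(\sigma,u)$ is determined by its index, by $\ell(u)$, and, if $\ell(u)=h$, by whether its tree is a key tree.

*Proof:* Let $G^1,\dots,G^q$ be the stage matrices. Number the indices of each stage $1,\dots,n$ independently of the secrets, and put $\tau_i=5^i/g$.

For $\varepsilon>0$, define a symmetric block tridiagonal matrix $\tilde Q$ and a positive vector $b$ by

$$\tilde Q_{c,c}=\varepsilon^cG^c,\qquad \tilde Q_{c,c-1}=\varepsilon^c\tau\mathbf 1^{\top},$$

$$b^1=\varepsilon\mathbf 1,\qquad b^c=\varepsilon^c\big(\mathbf 1+(1+g)\tau\big)\quad(c\ge2).$$

After block row and block column $c$ are multiplied by $\varepsilon^{-c/2}$, the off-diagonal blocks are $O(\sqrt\varepsilon)$. So $\tilde Q$ is positive definite for small $\varepsilon$.

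Write $\alpha=(\alpha^1,\dots,\alpha^q)$ and $\alpha^{q+1}=0$. Put $d_1=0$ and $d_c=1+g-\mathbf 1^{\top}\alpha^{c-1}$ for $c\ge2$. Then

$$\varepsilon^{-c}(\tilde Q\alpha-b)^c_i=(G^c\alpha^c)_i-1-\tau_id_c+\varepsilon\,\tau^{\top}\alpha^{c+1}.\tag{13}$$

Fix $T$, with part $T_c$ in stage $c$. First set $\varepsilon=0$ on the right of (13). The optimality conditions then say that $\alpha^c$ is the solution of $(G^c,\mathbf 1+d_c\tau,T_c)$. They determine $\alpha^1,\alpha^2,\dots$ uniquely, one after another.

As long as each $T_c$ contains its key pair, Lemma 4(a) gives two active indices and $d_{c+1}=0$. At the first stage where this fails, Lemma 4(b) gives at most $4m$ active indices and $d_{c+1}>g$. For the later stages, we claim that $|d_c|\ge g$ implies at most one active index and $|d_{c+1}|\ge g$. There are two cases.

- Suppose that $T_c$ is empty or $d_c\le-g$. In the latter case all the numbers $1+\tau_id_c$ are negative. Either way, $\alpha^c=0$, no index is active, and $d_{c+1}=1+g$.
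- Suppose that $d_c\ge g$, and let $i$ be the largest member of $T_c$. Put $\beta_j=1+\tau_jd_c$. Then $\beta_i\ge6$, and $\beta_i>3\beta_j$ for $j<i$. Since $G^c_{ji}/G^c_{ii}\ge1/3$, the solution has the single nonzero entry $\alpha^c_i=\beta_i/G^c_{ii}\ge4$, and only $i$ is active. Also $d_{c+1}\le g-3<-g$.

This proves the claim. At $\varepsilon=0$ there are therefore at most $2(q-1)+4m$ active indices.

Now let $\varepsilon\to0$. By (13), the solution of $(\tilde Q,b,T)$ satisfies $\alpha^c_i\le2(1+2\tau_i)$. Each of its limit points satisfies the conditions for $\varepsilon=0$, so it converges to the solution just described. For small $\varepsilon$, inactive indices thus stay inactive and positive entries stay positive. Fix one $\varepsilon$ that works for all $T$ and all secrets.

Finally, put $Q_{ij}=\Gamma\tilde Q_{ij}/(b_ib_j)$, where $i$ and $j$ now range over the whole chain. The solution of $(Q,\mathbf 1,T)$ has entries $b_i\alpha_i/\Gamma$. Choose $\Gamma$ so large that these are below $\gamma$ for all $T$ and all secrets. They then solve (2). The matrix with entries $y_iy_jQ_{ij}$ is positive definite, so it is the kernel matrix of a training set. This proves (a) and (b).

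All the constants are independent of the secrets. Hence (c) follows from (8) and (12). So does (d), because $\min\{\ell(u),\ell(v)\}=\min\{\ell(u),u\wedge v\}$. ∎

### D. Lower Bound

A protocol *succeeds* if, when it ends, some site holds a set that supports $S$. This asks for less than Theorem 1 delivers. A protocol that only identifies the indices of the SVs can be made to succeed by moving at most $k$ more vectors.

*Theorem 2:* Let $2\le k\le s$, $s\ge4$, and $N\ge ks$. Fix any SCN with $L\ge2$ sites and either placement model. Suppose that a kernel protocol succeeds with probability at least $2/3$ on every input from $\mathcal T(N,k,s)$. Then on some such input, with a positive definite Gram matrix,

$$\mathbf EM\ge2^{-17}\,ks\log_2(2\Lambda).$$

Under random placement, the probability and the expectation include the placement.

*Proof:* Take

$$q=\max\{1,\lfloor k/4\rfloor\},\quad m=\max\{1,\lfloor s/8\rfloor\},\quad h=\max\{0,\lfloor\log_4(\Lambda/2)\rfloor\}.$$

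Then $2q\le k$, $2(q-1)+4m\le s$, and $2^{h+1}mq\le N$. So the training sets of Proposition 2 belong to $\mathcal T(N,k,s)$. Also

$$q\ge k/8,\qquad m\ge s/16,\qquad h+1\ge\tfrac14\log_2(2\Lambda).\tag{14}$$

Choose all hidden words and key trees independently and uniformly. It suffices to bound the cost averaged over this choice.

Call a tree *clean* if no two of its vectors with opposite signs have the same home. Under arbitrary placement, put the positive vectors at one site and the negative vectors at another, so that all trees are clean. Under random placement, a tree has $4^h$ pairs of opposite signs and is clean with probability at least $1-4^h/L\ge1/2$. In both models, for each stage,

$$\Pr(\text{success, and the key tree of the stage is clean})\ge1/6.\tag{15}$$

We now give the protocol extra information. At the start, announce the placement. For each tree that is not clean, announce its hidden word and whether it is a key tree. Whenever a vector leaves home for the first time, announce the data in Proposition 2(d), and call this a *query*. Simultaneous departures are taken in a fixed order.

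A site can evaluate the kernel on two vectors only if they share a home or one of them has left home. By Proposition 2(c) and (d), the announcements determine all such values. Thus the protocol makes $M$ queries, each determined by its coins and the earlier announcements.

Call a clean tree *finished* once one of its tips has been queried. Let $F_c$ be the number of finished trees in stage $c$, and let $F=\sum_cF_c$. Clearly $F\le M$.

A query can be answered by comparing $u$ with the hidden word from left to right, up to the first mismatch. Given the past, a bit that is compared for the first time is uniform, so it ends the query with probability at least $1/2$. Each query therefore exposes at most two new bits in conditional expectation. A finished tree has all its $h$ bits exposed. Hence $h\,\mathbf EF\le2\,\mathbf EM$, and

$$(h+1)\,\mathbf EF\le3\,\mathbf EM.\tag{16}$$

Fix a stage and a placement that gives it $m'\ge1$ clean trees. Its key tree is clean with probability $m'/m$. In that case, until it is finished, the key tree is conditionally uniform among the unfinished clean trees. So for each $i$, the probability that an $i$th tree of the stage is finished and is the key tree is at most $(m'/m)(1/m')=1/m$.

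On the event in (15), some site holds both members of the key pair. They have different homes, so the key tree is finished. It follows that $\Pr(F_c>j)\ge1/6-j/m$ for every integer $j\ge0$. Summing over $j$,

$$\mathbf EF_c\ge\int_0^{m/6}\Big(\frac16-\frac xm\Big)dx=\frac m{72}.$$

By (16), $\mathbf EM\ge(h+1)qm/216$. The theorem now follows from (14), since $216\cdot4\cdot8\cdot16<2^{17}$. ∎

The experiments of [1] measure the total number $\Delta$ of vector transmissions. On a ring, this quantity is determined as well.

*Corollary 2:* On a directed ring with arbitrary placement, and with parameters as in Theorem 2, the least worst-case value of $\mathbf E\Delta$ over kernel protocols is $\Theta(Lks\log(2N/ks))$.

*Proof:* Threshold DPSVM has $\Delta\le LM$. For the lower bound, place the two signs at sites whose undirected distance is $\lfloor L/2\rfloor$. For each $0\le j<\lfloor L/2\rfloor$, merge the sites within undirected distance $j$ of the first into one site, and the rest into another. The proof of Theorem 2 bounds the average number of vectors crossing this cut. The cuts share no edges, and the distribution of inputs is the same for all of them, so the bounds add. ∎

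## V. CONCLUSION AND FUTURE RESEARCH

The finite convergence theorem of [1] can be replaced by explicit bounds whose exchange cost is optimal. The results are as follows.

- On every SCN and for every positive semidefinite kernel, the exact classifier is reached within $k\lceil\log_2\Lambda\rceil+1$ iterations. Randomness affects the amount of exchanged data, but neither correctness nor this bound.
- Under arbitrary placement, $\Theta(ks\log(2N/ks))$ vectors are necessary and sufficient. This saves a factor of $k$ over resampling.
- Under random placement, $N/(ks)$ is replaced by $\min\{L,N/(ks)\}$. The cost stops growing with the data once $N\ge ksL$.
- The number of global SVs alone does not control the cost. With $k=2$ and $s=\lfloor N/2\rfloor$, a constant fraction of the data may have to move.

The analysis assumes exact local solutions, and it gives a saving only when $ks$ is well below $N$. The lower bound does not cover protocols that read coordinates, and its Gram matrices are badly conditioned. The optimal cost for well-conditioned kernels, and the existence of a deterministic kernel protocol matching (7), are left open.
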